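\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\QEX}{\mathrm{QEX}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{The price of non-Boolean labels in $\mu$--biased\\ quantum Fourier sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far $\mu$--biased quantum Fourier sampling, and the DNF learner built on it, extend beyond Boolean labels. Under the uniform distribution, approximating the Fourier spectrum of a function with $K$ equally spaced values in $[-1,1]$ takes $\Theta(\min\{n,K\log(1/\epsilon)\}/\epsilon^2)$ quantum examples, for even $K$ and small $\epsilon\geq 2^{-n/10}$. A polynomial time algorithm needs $\Omega(K)$ examples unless noisy parities can be learned from classical examples in quantum polynomial time. A learner therefore cannot round the labels of its quantum examples. We also consider examples labelled by $m$ noiseless $n$-term DNFs at once, under known constant-bounded product distributions. In the quantum statistical query model the worst-case cost of learning them is polynomial in $n$ if and only if $m=O(\log n)$, and it is $n^{\Theta(\log m)}$ for $\log^2 n\leq m\leq n$.
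\end{abstract}

\section{Introduction}

Formulae in disjunctive normal form (DNF) are the standard illustration of what a learner gains from quantum data. From uniform classical examples, polynomial size DNFs can be learned in time $n^{O(\log n)}$~\cite{Ver90}, and no statistical query algorithm does better~\cite{BFJ94}. From uniform quantum examples they can be learned in polynomial time, as Bshouty and Jackson showed~\cite{BJ98}. Kanade, Rocchetto and Severini extended this result to constant-bounded product distributions~\cite{KRS18}. Their main tool is a quantum version of the \emph{extended Kushilevitz--Mansour} (EKM) algorithm~\cite{KM93,KST09}. At constant confidence it approximates every $\mu$--biased Fourier coefficient of a Boolean function to within $\epsilon$ from $O(1/\epsilon^8)$ quantum examples, however large $n$ is.

The classical EKM algorithm, which uses membership queries, accepts any function with values in $[-1,1]$. The quantum version is proved for Boolean functions, with a remark that real values can be treated by discretisation~\cite[Section~4]{KRS18}. Discretisation works if the oracle itself rounds the labels. It also works if, as in~\cite{BJ98}, the learner computes the real values from a Boolean label and can later uncompute them. The case of an oracle that supplies more label bits than the learner wants is different. A classical learner simply ignores such bits. In a quantum example they remain entangled with the input, and ignoring them suppresses the interference on which Fourier sampling depends. The same difficulty arises when each input is labelled by several DNFs.

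This observation only defeats the obvious algorithm. The learner holds many copies of one pure state and might recover the interference by measuring them jointly. In this paper we determine how much can be recovered.

\subsection{Overview of our results}

Our main tool shows that randomness in the labels acts as an erasure, even when it is drawn once and shared by all the examples (Lemma~\ref{lem:erasure}). Under a constant-bounded product distribution, and for any subexponential number of examples, a quantum example with $K$ possible labels is in the worst case equivalent to a Boolean quantum example with probability $2/K$ and to a classical example otherwise (Theorem~\ref{thm:exchange}). Both directions of the equivalence are efficient. In particular, if the learnability result of~\cite{KRS18} survived a superpolynomially small perturbation of the labels, then DNFs would be learnable in quantum polynomial time from \emph{classical} examples (Corollary~\ref{cor:perturb}).

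We then find the optimal form of the quantum EKM algorithm. Under the uniform distribution, for $K$ equally spaced labels and $2^{-n/10}\leq\epsilon\leq\epsilon_0$,
\[
\Theta\!\left(\frac{\min\{n,\;K\log(1/\epsilon)\}}{\epsilon^2}\right)
\]
quantum examples are necessary and sufficient (Theorem~\ref{thm:spectrum}). Under every constant-bounded product distribution the answer is $\Theta(K\log(1/\epsilon)/\epsilon^2)$, provided that $K\leq\log n$ and $2^{-\sqrt n}\leq\epsilon\leq\epsilon_0$. These bounds are unconditional and allow arbitrary joint measurements. The case $K=2$ shows that the $\epsilon^{-8}$ of~\cite{KRS18} can be reduced to $\epsilon^{-2}\log(1/\epsilon)$ and no further. Each additional label bit doubles the cost, until it reaches the cost of classical examples. For polynomial time algorithms the doubling continues past that point, unless learning parity with noise is easy for quantum computers (Corollary~\ref{cor:lpn}).

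Finally, we consider noiseless labels consisting of $m$ DNFs with $n$ terms each. Erasing all but one of them costs a factor $2^{m-1}$. We give an algorithm that instead learns all of them to constant error in time $(m\log n)^{O(\log n)}$, under any known constant-bounded product distribution. It uses only quantum statistical queries, and in that model we prove a lower bound under the uniform distribution. The cost is polynomial exactly when $m=O(\log n)$, and it is $n^{\Theta(\log m)}$ for $\log^2n\leq m\leq n$ (Corollary~\ref{cor:multi}). It thus rises from the polynomial bound of~\cite{KRS18} to the classical bound $n^{\Theta(\log n)}$ as labels are added.

For noiseless DNF labels and unrestricted measurements we prove less. An efficient learner for the first DNF, whose sample size is polynomial in $n$ and the size of that DNF alone, would give an efficient learner from classical examples (Corollary~\ref{cor:first}). We do not rule out efficient unrestricted learners whose sample size also grows polynomially with the number and size of the other DNFs.

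\subsection{Related work}

For Boolean labels and uniform inputs, Caro et al.~\cite{CHI24} approximate the spectrum with $\tilde O(1/\epsilon^4)$ examples. They also study Boolean labels that are redrawn for every example. Our upper bound for the spectrum is the standard procedure of sampling candidates and then estimating them, and is close to $\ell_\infty$ tomography~\cite{ACGN23}. Our contribution is the matching lower bound. Its logarithmic factor has the same origin as the one in the quantum coupon collector problem~\cite{ABC20}, although we need a separate argument because the learner also receives classical data. Recent work on quantum examples, such as~\cite{ADGO25,Ye26}, concerns Boolean labels. Grilo, Kerenidis and Zijlstra~\cite{GKZ19} treat noisy linear functions with labels in a finite field, and their upper bound grows with the width of the noise.

Copies of a state with random phases are known to resemble a symmetrised list of classical samples. This fact underlies pseudorandom states~\cite{JLS18,BS19} and has been used to simulate many copies of a pure state~\cite{AG25}. Our erasure lemma adapts the idea to arbitrary independent labels, and identifies the part of the state that stays coherent. Splitting a label into its mean and its fluctuation is analogous to Zhandry's compressed oracle~\cite{Zha19}.

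Quantum statistical queries were introduced by Arunachalam, Grilo and Yuen~\cite{AGY20}, who showed that they suffice to learn one DNF under the uniform distribution. We use the variance method of Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS23}, who also proved lower bounds for coset states, together with the sparse parities of~\cite{BFJ94}. Our algorithm combines the bounded sieve~\cite{BF02,BMOS05} with the restriction argument of Linial, Mansour and Nisan~\cite{LMN93}.

\subsection*{Organisation}

Section~\ref{sec:prelims} contains the definitions and the two results on DNFs that we quote. Section~\ref{sec:sampling} analyses Fourier sampling with general labels. We prove the erasure lemma in Section~\ref{sec:erasure} and apply it to the Fourier spectrum in Section~\ref{sec:spectrum}. Section~\ref{sec:multi} deals with several DNFs.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}

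We write $[n]=\{1,\dots,n\}$ and use $\log$ for the logarithm in base $2$. We identify $a\in\{0,1\}^n$ with a subset of $[n]$ of size $|a|$. The trace distance of two states is $\frac12\norm{\rho-\sigma}_1$. We use the gentle measurement inequality: if $\Pi$ is a projector with $\mathrm{Tr}(\Pi\rho)=1-q$, then $\norm{\rho-\Pi\rho\Pi}_1\leq2\sqrt q$. Circuits may contain arbitrary one- and two-qubit gates.

\subsection{$\mu$--biased Fourier analysis}

For $\mu\in(-1,1)^n$ let $\D(x)=\prod_i(1+\mu_ix_i)/2$ on $\cube^n$. We call $\mu$ \emph{$c$-bounded} if $|\mu_i|\leq1-c$ for all $i$. Throughout, $c\in(0,1]$ is a constant on which hidden constants may depend. We put
\[
\gamma=\max_x\D(x),
\]
so that $\gamma\leq(1-c/2)^n$ when $\mu$ is $c$-bounded. The functions $\phi_a(x)=\prod_{i\in a}(x_i-\mu_i)/\sqrt{1-\mu_i^2}$ are orthonormal under $\D$, and $\hat f(a)=\Ex_{x\sim\D}[f(x)\phi_a(x)]$. For $\mu=0$ they are the parities $\chi_a$. The $\mu$--biased quantum Fourier transform of~\cite{KRS18} is the tensor product of single qubit unitaries given by
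\[
H_\mu^n\ket{x}=\sum_a\sqrt{\D(x)}\,\phi_a(x)\ket{a}.
\]

\begin{lemma}
\label{lem:conc}
Let the values $f(x)\in[-1,1]$ be independent random variables with means $p(x)$. Then $\norm{\hat f-\hat p}_\infty\leq\epsilon$ except with probability at most $2^{n+1}e^{-\epsilon^2/(2\gamma)}$.
\end{lemma}
\begin{proof}
We have $\hat f(a)=\sum_x\D(x)\phi_a(x)f(x)$ and $\sum_x\D(x)^2\phi_a(x)^2\leq\gamma$. Apply Hoeffding's inequality and a union bound over $a$.
\end{proof}

\subsection{Quantum examples with general labels}

Let $Y$ be a finite set and let $f:\cube^n\to Y$. The oracle $\EX(f,\mu)$ returns $(x,f(x))$ with $x\sim\D$. The oracle $\QEX(f,\mu)$ returns a copy of
\[
\ket{\psi_f}=\sum_x\sqrt{\D(x)}\ket{x,f(x)}.
\]
The learner knows $Y$ and $\mu$. A label is stored as its rank in $Y$, from which its value can be computed efficiently.

We call $Y\subset[-1,1]\setminus\{0\}$ \emph{balanced} if $Y=-Y$ and the average $\nu$ of $|y|$ over $Y$ is at least $1/2$. The set $\cube$ is balanced, and so is the grid $\{\pm1/K,\pm3/K,\dots,\pm(K-1)/K\}$ for even $K$. An algorithm solves the \emph{spectrum problem} for $(Y,\mu,\epsilon)$ if, for every $f:\cube^n\to Y$, it uses $\QEX(f,\mu)$ to output with probability at least $2/3$ a vector $\tilde f$ with $\norm{\hat f-\tilde f}_\infty\leq\epsilon$. The vector is given by its non-zero entries.

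A \emph{quantum statistical query} (QSQ) of tolerance $\tau\in(0,1]$ specifies a Hermitian operator $O$ with $\norm O\leq1$. The answer is an arbitrary number within $\tau$ of $\bra{\psi_f}O\ket{\psi_f}$. Queries may be adaptive. The \emph{cost} of a QSQ algorithm is the larger of $1/\tau$ and the number of queries.

\subsection{DNF formulae}

An $s$-term DNF is a disjunction of at most $s$ conjunctions of literals, viewed as a function into $\cube$. Its width is the largest number of literals in a term. To \emph{learn $g$ to error $\epsilon$} is to output $h$ with $\Pr_{x\sim\D}[h(x)\neq g(x)]\leq\epsilon$. Unless we say otherwise, a learner must succeed with probability at least $2/3$.

\begin{theorem}[Feldman~\cite{Fel12}, Theorem~3.8 and the proof of Corollary~5.1]
\label{thm:feldman}
For every $c$ there is a constant $C$ with the following property. Let $\mu$ be $c$-bounded, let $g$ be an $s$-term DNF, and let $\ell=\log(2s/\epsilon)$. Given $\mu$ and a vector $\tilde g$ with $|\tilde g(b)-\hat g(b)|\leq2^{-C\ell}$ for all $|b|\leq C\ell$, one can learn $g$ to error $\epsilon$ with probability $1-\delta$. The time is polynomial in $n$, $s/\epsilon$, $\log(1/\delta)$ and the number of non-zero entries of $\tilde g$.
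\end{theorem}

\begin{theorem}[H\aa stad's switching lemma~\cite{Has86}, see {\cite[Section~4.4]{OD14}}]
\label{thm:switch}
Let $g$ be a DNF of width at most $w$. Independently leave each variable free with probability $p$, and otherwise fix it to a uniform value. The restricted function has decision tree depth at least $h$ with probability at most $(5pw)^h$.
\end{theorem}

\section{$\mu$--biased Fourier sampling with general labels}
\label{sec:sampling}

A \emph{Fourier sample} of $f$ is the outcome $a$ obtained by applying $H^n_\mu$ to the input register of $\ket{\psi_f}$ and measuring that register. The label is ignored. Such a sample still carries information about every function of the label.

\begin{lemma}
\label{lem:sampling}
Let $f:\cube^n\to Y$ with $|Y|=K$, and let $g=h\circ f$ for some $h:Y\to[-1,1]$. A Fourier sample $a$ of $f$ satisfies, for every $b$,
\[
\Pr[a=b]\geq\frac{\hat g(b)^2}{K}
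\qquad\text{and}\qquad
\Pr[a\supseteq b]\geq\frac{\hat g(b)^2}{2^{|b|}}.
\]
\end{lemma}
\begin{proof}
After the transform the state is $\sum_a\ket a\otimes\Ex_x[\phi_a(x)\ket{f(x)}]$. Write $\Ex_x[\phi_b(x)\ket{f(x)}]=\sum_y\alpha_y\ket y$. Then $\Pr[a=b]=\sum_y\alpha_y^2$ and $\hat g(b)=\sum_yh(y)\alpha_y$, so the first bound is the Cauchy--Schwarz inequality.

For the second bound write $x=(u,v)$, where $v$ contains the coordinates in $b$. Parseval's identity in the variable $u$ gives
\[
\Pr[a\supseteq b]=\Ex_u\big\lVert\Ex_v[\phi_b(v)\ket{f(u,v)}]\big\rVert^2.
\]
For fixed $u$ at most $2^{|b|}$ labels occur. By the previous argument the squared norm is at least $2^{-|b|}(\Ex_v[\phi_b(v)g(u,v)])^2$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:upper}
For every $\mu$ and every $Y\subset[-1,1]$ of size $K$, the spectrum problem can be solved with $O(K\log(2/\epsilon)/\epsilon^2)$ examples in time $\poly(n,K,1/\epsilon)$. It can also be solved with $O(n/\epsilon^2)$ examples.
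\end{lemma}
\begin{proof}
Since $\Ex[(f\phi_b)^2]\leq1$, the median of means estimates any $R\geq2$ given coefficients to within $\epsilon$ from $O(\epsilon^{-2}\log R)$ classical examples, with probability $9/10$. Taking $R=2^n$ gives the second claim.

At most $1/\epsilon^2$ coefficients exceed $\epsilon$ in magnitude. By Lemma~\ref{lem:sampling}, with probability $9/10$ all their indices occur among $R=O(K\log(2/\epsilon)/\epsilon^2)$ Fourier samples. Estimate the sampled coefficients and set the others to zero.
\end{proof}

\section{Random labels act as erasures}
\label{sec:erasure}

In this section we show that the factor $K$ above does not come from a poor choice of measurement. For each $x$ let $W_x$ be a distribution on $Y$. We write $f\sim W$ when the labels $f(x)\sim W_x$ are drawn independently. The function is drawn once, so $t$ examples are in the state $\Ex_{f\sim W}\proj{\psi_f}^{\otimes t}$. Define
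\[
\ket{w}=\Ex_{f\sim W}\ket{\psi_f}=\sum_{x,y}\sqrt{\D(x)}\,W_x(y)\ket{x,y},
\qquad
\kappa=\braket{w|w}=\Ex_{x\sim\D}\sum_yW_x(y)^2,
\]
and let $\ket{\bar w}=\ket w/\sqrt\kappa$.

The \emph{erasure oracle} $\ER(W)$ draws $x\sim\D$ and two independent labels $y,y'\sim W_x$. If $y\neq y'$ it returns the classical triple $(x,y,y')$. If $y=y'$, which happens with probability $\kappa$, it discards the triple and returns the symbol $\bot$ together with a copy of $\ket{\bar w}$. Different calls are independent.

\begin{lemma}[Erasure lemma]
\label{lem:erasure}
There is a quantum algorithm, independent of $W$ and $\mu$, that maps $t$ outputs of $\ER(W)$ to a state within trace distance $2t\sqrt\gamma$ of $\Ex_{f\sim W}\proj{\psi_f}^{\otimes t}$. It runs in time $\poly(n,t,\log|Y|)$.
\end{lemma}
\begin{proof}
Suppose that the oracle returns $z$ triples $(x^{i},y_i,y_i')$ and $t-z$ copies of $\ket{\bar w}$. The algorithm forms the state of $t$ example registers
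\[
\ket\Theta=\bigotimes_{i=1}^z\left(\ket{x^i}\otimes\frac{\ket{y_i}-\ket{y_i'}}{\sqrt2}\right)\otimes\ket{\bar w}^{\otimes(t-z)}.
\]
Let $\Pi$ project onto the basis states whose $t$ inputs are distinct. The algorithm measures $\{\Pi,I-\Pi\}$ and aborts on the second outcome.

For an injection $\pi:[z]\to[t]$, let $P_\pi$ move register $i$ to position $\pi(i)$ for each $i\leq z$, and place the other registers in the remaining positions in order. There are $t_z=t!/(t-z)!$ injections. The algorithm prepares their uniform superposition and applies $P_\pi$ controlled on $\pi$. The known string $x^i$ now occurs at position $\pi(i)$ and nowhere else, so $\pi$ can be uncomputed. All these steps are efficient, and the unnormalised output is
\begin{equation}
\label{eq:output}
\ket{\Theta'}=t_z^{-1/2}\sum_\pi P_\pi\Pi\ket\Theta.
\end{equation}
This vector does not depend on the order of the triples.

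We claim that the average of $\proj{\Theta'}$ over the oracle's outputs is exactly $\Ex_f\,\Pi\proj{\psi_f}^{\otimes t}\Pi$. Let $\ket{\xi_x}=\ket{f(x)}-\sum_yW_x(y)\ket y$. These vectors are independent and have mean zero, and
\begin{equation}
\label{eq:cov}
\Ex\proj{\xi_x}=\sum_{y\neq y'}W_x(y)W_x(y')\,\frac{(\ket y-\ket{y'})(\bra y-\bra{y'})}{2},
\end{equation}
where the sum is over ordered pairs. Expand the $t$-th tensor power of $\ket{\psi_f}=\ket w+\sum_x\sqrt{\D(x)}\ket x\ket{\xi_x}$. The projector $\Pi$ commutes with every $P_\pi$ and removes the terms in which some $\xi_x$ occurs twice. Hence $\Pi\ket{\psi_f}^{\otimes t}=\sum_S\ket{\Psi_S}$, where $S=\{x^1,\dots,x^z\}$ ranges over the sets of at most $t$ inputs and
\[
\ket{\Psi_S}=\sum_\pi P_\pi\Pi\left(\bigotimes_{i=1}^z\sqrt{\D(x^i)}\ket{x^i}\ket{\xi_{x^i}}\otimes\ket w^{\otimes(t-z)}\right).
\]
If $S\neq S'$, then some $\xi_x$ occurs exactly once in $\ket{\Psi_S}\!\bra{\Psi_{S'}}$, so this operator has mean zero. For $S=S'$, Eqs.~\eqref{eq:output} and~\eqref{eq:cov} give
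\[
\Ex\proj{\Psi_S}=\sum_{y_1\neq y_1',\,\dots,\,y_z\neq y'_z}
\left(t_z\,\kappa^{t-z}\prod_{i=1}^z\D(x^i)W_{x^i}(y_i)W_{x^i}(y_i')\right)\proj{\Theta'}.
\]
The factor in brackets is the probability that the oracle returns these $z$ triples, in some positions, and $\bot$ in all other positions. Summing over $S$ proves the claim.

By the claim, the algorithm aborts with the probability $q\leq t^2\gamma/2$ that $t$ independent inputs are not distinct. By gentle measurement its output is within trace distance $\sqrt q+q/2\leq2t\sqrt\gamma$ of the target.
\end{proof}

We apply the lemma to labels that are generated from a Boolean function.

\begin{theorem}
\label{thm:exchange}
Let $g:\cube^n\to\cube$.
\begin{enumerate}
\item[(i)] Let $V_{1}$ and $V_{-1}$ be known, efficiently samplable distributions on $Y$, each with collision probability at most $\kappa_0$. Let $W_x=V_{g(x)}$. Then $t$ quantum examples of $f\sim W$ can be simulated efficiently from $t$ classical examples of $g$, to within trace distance $t\kappa_0+2t\sqrt\gamma$.
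\item[(ii)] Let $Y$ be balanced of size $K$, and let $W_x$ be uniform on the labels with sign $g(x)$. Then $t$ quantum examples of $f\sim W$ can be simulated efficiently, to within trace distance $2t\sqrt\gamma$, from $J$ quantum and $t-J$ classical examples of $g$. Here $J$ is binomial with parameters $t$ and $2/K$.
\item[(iii)] Conversely, let $Y$ be balanced of size $K$ and let $f:\cube^n\to Y$ be any function with $\sgn f=g$. One quantum example of $f$ can be converted efficiently into a quantum example of $g$ with probability $2/K$, and into a classical example of $g$ otherwise. The learner knows which case occurred.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), imitate $\ER(W)$ by drawing $(x,g(x))$ and then $y,y'\sim V_{g(x)}$. The imitation is exact unless $y=y'$ in some call, which has probability at most $t\kappa_0$. Now use Lemma~\ref{lem:erasure}.

For (ii) and (iii), let $\ket{u_{1}}$ and $\ket{u_{-1}}$ be the uniform superpositions of the positive and of the negative labels. In (ii) the event $y=y'$ has probability $2/K$ for every $x$. The state $\ket{\bar w}=\sum_x\sqrt{\D(x)}\ket x\ket{u_{g(x)}}$ is the image of $\ket{\psi_g}$ under a fixed isometry. So one call to $\ER(W)$ takes a quantum example of $g$ with probability $2/K$ and a classical example otherwise.

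For (iii), measure whether the label lies in the span of $\ket{u_1}$ and $\ket{u_{-1}}$. The projection of $\ket{\psi_f}$ is $\sqrt{2/K}\sum_x\sqrt{\D(x)}\ket x\ket{u_{g(x)}}$, which yields $\ket{\psi_g}$. On the other outcome the input still has distribution $\D$ and the label still has sign $g(x)$, so a measurement yields a classical example.
\end{proof}

\begin{corollary}
\label{cor:perturb}
Let $\mu$ be $c$-bounded and let $s,1/\epsilon,b,m\leq\poly(n)$. Suppose that a polynomial time quantum algorithm learns every $s$-term DNF $g$ to error $\epsilon$ from $\QEX(f,\mu)$ in one of the following settings.
\begin{enumerate}
\item[(a)] The function $f$ is arbitrary subject to $|f(x)-g(x)|\leq2^{-b/2}$ for all $x$, and its values are multiples of $2^{-b}$ in $[-1,1]$, where $b=\omega(\log n)$.
\item[(b)] The label $f(x)$ consists of $m$ copies of $g(x)$, each flipped independently, once and for all, with a known probability $\eta\leq1/2$, where $\eta m=\omega(\log n)$.
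\end{enumerate}
Then a polynomial time quantum algorithm learns $s$-term DNFs to error $\epsilon$ from $\EX(g,\mu)$, with probability $2/3-o(1)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:exchange}(i) with $t=\poly(n)$. In (a), let $V_{\pm1}$ be uniform on the $2^{\lfloor b/2\rfloor}$ permitted values nearest to $\pm1$, so that $\kappa_0=2^{-\lfloor b/2\rfloor}$. In (b) we have $\kappa_0=(1-2\eta(1-\eta))^m\leq e^{-\eta m}$.
\end{proof}

For the uniform distribution, the conclusion would give a quantum polynomial time solution to the problem of learning $\log n$-juntas from random classical examples~\cite{MOS04}. With membership queries, by contrast, setting (a) is handled by rounding each answer.

\section{Lower bounds for computing the $\mu$--biased Fourier spectrum}
\label{sec:spectrum}

We hide $k$ coefficients of size about $\epsilon$ in a random function. The coherent outputs of the erasure oracle reveal them as in a coupon collection, each at rate about $\epsilon^2/K$. A coefficient that is missed must be found from the classical triples, each of which carries $O(\epsilon^2)$ bits about it.

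\begin{lemma}
\label{lem:coupon}
Let $Y$ be balanced of size $K$ and let $\beta=10\epsilon$. Let $A_1,\dots,A_k\subseteq\{0,1\}^n$ be disjoint sets of size $N$, such that $|\phi_a(x)|\leq1/(2k\beta)$ for all $x$ and all $a\in\bigcup_jA_j$. Assume that $k\geq256$, $N\geq(10k)^8$ and $\gamma\leq\epsilon^4/n^2$. Then every algorithm for the spectrum problem uses more than
\[
t_0=\frac1{\beta^2}\min\left\{\frac{K\ln k}4,\;\frac{\ln N}8\right\}
\]
examples.
\end{lemma}
\begin{proof}
Suppose that $t\leq t_0$ examples suffice. Choose $\mathbf a=(a_1,\dots,a_k)$ uniformly from $A_1\times\dots\times A_k$, and put
\[
p(x)=\beta\sum_{j=1}^k\phi_{a_j}(x),
\qquad
W_x(y)=\frac{1+p(x)\,\sgn(y)}{K}.
\]
We have $|p(x)|\leq1/2$, and $f\sim W$ has $\Ex f(x)=\nu p(x)$ with $\nu\geq1/2$.

\smallskip\noindent\emph{Passing to the erasure oracle.}
Since $\Ex\phi_a^2=1$, the hypotheses force $\epsilon\leq1/(20k)$. Lemma~\ref{lem:conc} and the bound on $\gamma$ then give $\norm{\hat f-\nu\hat p}_\infty\leq\epsilon$ with probability at least $9/10$. In that case a correct output has $\tilde f(a_j)\geq3\epsilon$ for all $j$ and $|\tilde f(b)|\leq2\epsilon$ for all other $b$, so it determines $\mathbf a$. Also $t\leq n/(800\epsilon^2)$, whence $2t\sqrt\gamma\leq1/10$. By Lemma~\ref{lem:erasure}, some algorithm recovers $\mathbf a$ from $t$ calls to $\ER(W)$ with probability
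\begin{equation}
\label{eq:success}
P\geq\tfrac23-\tfrac1{10}-\tfrac1{10}>\tfrac25.
\end{equation}

\smallskip\noindent\emph{Splitting the coherent part.}
The vectors
\[
\ket{e_*}=\sum_{x,y}\sqrt{\D(x)/K}\,\ket{x,y},
\qquad
\ket{e_a}=\sum_{x,y}\sqrt{\D(x)/K}\,\phi_a(x)\,\sgn(y)\ket{x,y}
\]
are orthonormal, and $\ket w=K^{-1/2}(\ket{e_*}+\beta\sum_j\ket{e_{a_j}})$. Thus $\kappa=(1+k\beta^2)/K$ does not depend on $\mathbf a$.

Let $\omega$ be the classical record of the $t$ calls, and let $J$ be the number of symbols $\bot$ in it. Given $\omega$, the algorithm applies a measurement $\{M^\omega_{\mathbf b}\}$ to $\ket{\bar w}^{\otimes J}$ and outputs $\mathbf b$. Expand this state into tensor products of $e_*,e_{a_1},\dots,e_{a_k}$. Let $\ket{v_0}$ be the sum of the terms in which every $e_{a_j}$ occurs. For $j\in[k]$, let $\ket{v_j}$ be the sum of the terms for which $j$ is the least index such that $e_{a_j}$ does not occur. The triangle inequality gives
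\begin{equation}
\label{eq:triangle}
\sqrt P\leq\sum_{j=0}^k\sqrt{P_j},
\qquad\text{where }P_j=\Ex_{\mathbf a,\omega}\bra{v_j}M^\omega_{\mathbf a}\ket{v_j}.
\end{equation}

\smallskip\noindent\emph{Some coefficient is missed.}
Consider $t$ independent trials, each of which yields coupon $j\in[k]$ with probability $q=\beta^2/K$ and no coupon with probability $1-kq$. Then $\Ex\norm{v_0}^2$ is the probability that all $k$ coupons appear. The number of missing coupons has mean
\[
\lambda=k(1-q)^t\geq ke^{-2qt}\geq\sqrt k.
\]
Its variance is at most $\lambda$, because $(1-2q)^t\leq(1-q)^{2t}$. Chebyshev's inequality gives $P_0\leq\Ex\norm{v_0}^2\leq1/\lambda\leq1/16$.

\smallskip\noindent\emph{A missed coefficient cannot be guessed.}
Fix $j\in[k]$ and all $a_i$ with $i\neq j$. Given $\omega$, the vector $\ket{v_j}$ has norm at most $1$ and does not depend on $a_j$. For $b\in A_j$ let $\mathbf a[b]$ be the tuple with $a_j=b$, and set $E_b(\omega)=\bra{v_j}M^\omega_{\mathbf a[b]}\ket{v_j}$. Then $E_b\geq0$ and $\sum_bE_b\leq1$.

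The record $\omega$ is a function of the $t$ triples drawn by the oracle, including the discarded ones. Let $Q_b$ be the law of one triple when $a_j=b$. Let $W'$ and $Q'$ be the corresponding laws when $p$ is replaced by $p'=\beta\sum_{i\neq j}\phi_{a_i}$. A direct calculation gives
\[
\sum_y\frac{W_x(y)^2}{W'_x(y)}=1+\frac{\beta^2\phi_b(x)^2}{1-p'(x)^2}\leq1+\frac43\beta^2\phi_b(x)^2.
\]
Since $\beta|\phi_b|\leq1/2$, the square of the right-hand side is at most $1+4\beta^2\phi_b(x)^2$. Hence $\Ex_{Q'}[(Q_b/Q')^2]\leq1+4\beta^2$. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1N\sum_{b\in A_j}\Ex_{Q_b^t}[E_b]
\leq\frac{(1+4\beta^2)^{t/2}}N\sum_{b\in A_j}\sqrt{\Ex_{(Q')^t}[E_b]}
\leq\frac{e^{2t\beta^2}}{\sqrt N}\leq N^{-1/4}.
\]
Averaging over the other $a_i$ shows that $P_j\leq N^{-1/4}$.

Eq.~\eqref{eq:triangle} now gives $\sqrt P\leq1/4+kN^{-1/8}\leq0.35$, which contradicts Eq.~\eqref{eq:success}.
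\end{proof}

\begin{theorem}[Optimal quantum EKM algorithm]
\label{thm:spectrum}
For every $c$ there is $\epsilon_0>0$ such that the following holds for every balanced set $Y$ of size $K$.
\begin{enumerate}
\item[(i)] If $\mu=0$ and $2^{-n/10}\leq\epsilon\leq\epsilon_0$, the spectrum problem has sample complexity
\[
\Theta\big(\min\{n,K\log(1/\epsilon)\}/\epsilon^2\big).
\]
\item[(ii)] If $\mu$ is $c$-bounded and $2^{-\sqrt n}\leq\epsilon\leq\epsilon_0$, it requires $\Omega(\min\{K,\log n\}\log(1/\epsilon)/\epsilon^2)$ examples. For $K\leq\log n$ its sample complexity is therefore $\Theta(K\log(1/\epsilon)/\epsilon^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}. For the lower bounds we apply Lemma~\ref{lem:coupon} with $k=\lfloor\epsilon^{-1/4}\rfloor$. In both parts a small $\epsilon_0$ forces $n$ to be large. We may thus assume that $k\geq256$, that $\gamma\leq\epsilon^4/n^2$, and that $1/(2k\beta)\geq\epsilon^{-1/2}$.

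In (i) every $|\phi_a|$ equals $1$, so we may take $N=\lfloor2^n/k\rfloor$. Since $k\leq2^{n/40}$, we have $N\geq2^{n/2}\geq(10k)^8$.

In (ii) we use the indices of size $d=\lfloor\log(1/\epsilon)/\log(2/c)\rfloor$. They satisfy $|\phi_a(x)|\leq(2/c)^{d/2}\leq\epsilon^{-1/2}$. Since $1\leq d\leq\sqrt n$, there are at least $(n/d)^d\geq n^{d/2}$ of them, and $k\leq(2/c)^{d/2}$. For large $n$ we may therefore take $N\geq n^{d/4}\geq(10k)^8$. This gives $\ln N=\Omega(\log(1/\epsilon)\log n)$.
\end{proof}

The $O(n/\epsilon^2)$ branch of the upper bound takes exponential time. Making it efficient would solve \emph{learning parity with noise} (LPN). This is the problem of recovering $a$ from independent classical samples $(x,e\chi_a(x))$, where $x$ is uniform and $e\in\cube$ equals $-1$ with probability $1/4$.

\begin{corollary}
\label{cor:lpn}
Let $Y$ be balanced of size $K$, and let $\mu=0$ and $\epsilon=1/16$. Suppose that the spectrum problem can be solved in time $T$ with $t\leq\min\{K/20,2^{n/4}\}$ examples. Then, for large $n$, a quantum algorithm solves LPN with probability at least $1/2$ in time $O(T)+\poly(n,t,\log K)$.
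\end{corollary}
\begin{proof}
Let $g(x)=e(x)\chi_a(x)$, where the noise $e(x)$ is drawn independently for each $x$. Let $f(x)$ be a uniform label with sign $g(x)$. The values $f(x)$ are independent with means $\nu\chi_a(x)/2$. By Lemma~\ref{lem:conc}, with probability $1-o(1)$ we have $\hat f(a)\geq7/32$ and $|\hat f(b)|\leq1/32$ for all $b\neq a$. A correct $\tilde f$ is then largest at $a$.

By Theorem~\ref{thm:exchange}(i), we can simulate the examples of $f$ from $t$ classical examples of $g$, with error $2t/K+o(1)\leq1/10+o(1)$. These classical examples are distributed as LPN samples unless an input repeats, which has probability $o(1)$. The success probability is at least $2/3-1/10-o(1)$.
\end{proof}

\section{Learning several DNFs at once}
\label{sec:multi}

We now remove all noise from the labels. Let $F=(f_1,\dots,f_m):\cube^n\to\cube^m$, where each $f_j$ is an $s$-term DNF. The learner has access to the joint example $\ket{\psi_F}$.

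\subsection{An algorithm}

The second bound of Lemma~\ref{lem:sampling} does not depend on the number of labels. It says that a heavy low-degree index of any $f_j$ is often contained in a Fourier sample of $F$. To exploit it we show that the samples are small.

\begin{lemma}
\label{lem:tail}
Let $\mu$ be $c$-bounded and let $0<\rho<1$. There is $\Lambda=O(m\log^2(4ms/\rho))$ such that a Fourier sample $a$ of $F$ satisfies $\Pr[|a|>\Lambda]\leq\rho$.
\end{lemma}
\begin{proof}
Let $w=\lceil(4/c)\ln(4ms/\rho)\rceil$, $h=\lceil\log(4m/\rho)\rceil$ and $p=c/(20w)$. Put each coordinate in a set $I$ independently with probability $p$, and fix the other coordinates according to $\D$. This restriction can be generated in two rounds.

In the first round, coordinate $i$ is fixed to $v\in\cube$ with probability
\[
(1-p)\frac{1+\mu_iv}2-\frac{c/2-p}2\;\geq\;\frac c4,
\]
and survives with the remaining probability $c/2$. Every term with more than $w$ literals is falsified, except with total probability at most $ms(1-c/4)^w\leq\rho/4$. In the second round, each surviving coordinate stays free with probability $1/(10w)$ and is otherwise fixed uniformly. By Theorem~\ref{thm:switch}, all the $f_j$ now have decision tree depth less than $h$, except with a further probability $m2^{-h}\leq\rho/4$. In that case the restriction of $F$ has a decision tree of depth at most $mh$. The indicator of each of its values has degree at most $mh$, so its Fourier samples have size at most $mh$.

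For fixed $I$, the distribution of $a\cap I$ does not depend on the basis in which the qubits outside $I$ are measured. Measuring them in the computational basis shows that $a\cap I$ is distributed as a Fourier sample of the random restriction. Thus, for $I$ independent of $a$, we have $\Pr[|a\cap I|>mh]\leq\rho/2$.

Set $\Lambda=8mh/p$. For any $a$ with $|a|>\Lambda$, the variable $|a\cap I|$ is binomial with mean greater than $8mh$. By Chebyshev's inequality it exceeds $mh$ with probability at least $1/2$. Hence $\Pr[|a|>\Lambda]\leq\rho$.
\end{proof}

\begin{theorem}
\label{thm:algo}
Let $\mu$ be known and $c$-bounded, and let $\ell=\log(2s/\epsilon)$. All of $f_1,\dots,f_m$ can be learned to error $\epsilon$ from $\QEX(F,\mu)$ in time
\[
\poly(n)\cdot\min\big\{2^{O(m+\ell)},\;(2m\ell)^{O(\ell)}\big\}.
\]
They can also be learned by a QSQ algorithm whose cost and running time obey the same bound.
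\end{theorem}
\begin{proof}
Let $d=\lfloor C\ell\rfloor$ and $\theta=2^{-C\ell}$, with $C$ as in Theorem~\ref{thm:feldman}. Call $b$ \emph{heavy} if $|b|\leq d$ and $|\hat f_j(b)|\geq\theta$ for some $j$. It suffices to find a list of indices of size at most $d$ that contains every heavy index. Indeed $|\phi_b|\leq(2/c)^{d/2}$ on such a list, so each $\hat f_j(b)$ can be estimated to within $\theta$ by one query of tolerance $2^{-O(\ell)}$. We then apply Theorem~\ref{thm:feldman} to each $f_j$ with $\delta=1/(10m)$. In what follows $a$ is a Fourier sample of $F$.

For the first bound let $\rho=2^{-m}\theta^2/3$. By Lemma~\ref{lem:sampling}, a heavy $b$ has $\Pr[a=b]\geq3\rho$. We grow prefixes one bit at a time. For each prefix we query, with tolerance $\rho$, the probability that $a$ begins with it, and we keep the prefix if the answer is at least $2\rho$. At most $1/\rho$ prefixes of each length are kept, and every heavy index survives.

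For the second bound let $\rho=2^{-d}\theta^2/4$, take $\Lambda$ from Lemma~\ref{lem:tail}, and define
\[
r(b)=\Pr[a\supseteq b\text{ and }|a|\leq\Lambda].
\]
By Lemmas~\ref{lem:sampling} and~\ref{lem:tail}, $r(b)\geq3\rho$ whenever $b$ is a subset of a heavy index. Starting from the empty set, we grow sets one element at a time up to size $d$. We query $r(b)$ with tolerance $\rho$ and keep $b$ if the answer is at least $2\rho$. Every heavy index survives. Every set that is kept has $r(b)\geq\rho$, while $\sum_{|b|\leq d}r(b)\leq(\Lambda+1)^d$. So at most $(\Lambda+1)^d/\rho=(2m\ell)^{O(\ell)}$ sets are kept, and each leads to at most $n$ further queries.

All the queries are expectations of efficient measurements. With probability $9/10$, any $q$ such queries of tolerance $\tau$ can be answered using $O(\tau^{-2}\log(2q))$ fresh examples each.
\end{proof}

\subsection{A lower bound for quantum statistical queries}

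We choose the DNFs so that any change to the relevant inputs alters an unpredictable set of labels. A fixed observable then sees almost none of the coherence between different inputs.

\begin{theorem}
\label{thm:qsq}
Let $\mu=0$, $s\geq2$ and $k=\lfloor\log s\rfloor$. Suppose that a QSQ algorithm makes $q$ queries of tolerance $\tau$ and learns $f_1$ to error $1/4$, for every tuple $F$ of $m$ DNFs with $s$ terms. Then
\[
\frac{q+1}{\tau^2}\geq\frac16\left(\min\left\{\frac nk,\;\sqrt{\frac m{8k}}\right\}\right)^{k}.
\]
\end{theorem}
\begin{proof}
Let $L$ be the integer part of the minimum. We may assume that $L\geq1$. Divide the first $N=kL$ coordinates into $k$ blocks of size $L$. There are $M=(L+1)^k$ subsets of $[N]$ with at most one element in each block. Choose such sets $S_1,\dots,S_m$ and signs $\sigma_1,\dots,\sigma_m$ independently and uniformly, and let $f_j=\sigma_j\chi_{S_j}$. Each $f_j$ is a DNF with at most $2^k\leq s$ terms.

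The last $n-N$ qubits of $\ket{\psi_F}$ are in a fixed pure state. We absorb it into each query $O$, which then acts on $N+m$ qubits. We have $\bra{\psi_F}O\ket{\psi_F}=\Delta+T$, where
\[
\Delta=2^{-N}\sum_x\bra{x,F(x)}O\ket{x,F(x)},
\qquad
T=2^{-N}\sum_{x\neq x'}\bra{x,F(x)}O\ket{x',F(x')}.
\]

We first bound $T$. Fix $x\neq x'$, and suppose that they differ in $d_i$ coordinates of block $i$. Then
\[
\big|\Ex[f_j(x)f_j(x')]\big|=\prod_{i=1}^k\frac{|L+1-2d_i|}{L+1}\leq\frac{L-1}{L+1}.
\]
So the product $f_j(x)f_j(x')$ takes each value with probability at most $L/(L+1)$. The sign $\sigma_j$ makes $f_j(x)$ uniform and independent of this product. Hence, for all $y,y'$,
\[
\Pr[F(x)=y,\;F(x')=y']\leq2^{-m}e^{-m/(L+1)}\leq2^{-m}e^{-4N},
\]
where we used $m\geq8kL^2$. Each row of $O$ has norm at most $1$, so $\sum_{y,y'}|\bra{x,y}O\ket{x',y'}|^2\leq2^m$. Every matrix entry that appears in $T$ therefore has second moment at most $e^{-4N}$. The triangle inequality gives
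\[
\Ex[T^2]\leq4^Ne^{-4N}\leq2^{-N}\leq1/M.
\]

We next bound $\Delta$. Expand the function $\bra{x,y}O\ket{x,y}$ as $\sum_{U,R}\alpha_{U,R}\chi_U(x)\chi_R(y)$, where $\sum_{U,R}\alpha_{U,R}^2\leq1$. Let $S_R$ be the symmetric difference of the sets $S_j$ with $j\in R$. Then $\Delta=\sum_R\chi_R(\sigma)\alpha_{S_R,R}$. The term $v(O)=\alpha_{\emptyset,\emptyset}$ does not depend on $F$. For $R\neq\emptyset$ we have $\Pr[S_R=U]\leq1/M$, as one sees by conditioning on all but one of the sets. Averaging first over the signs, we obtain
\[
\Ex[(\Delta-v(O))^2]=\sum_{R\neq\emptyset}\sum_U\Pr[S_R=U]\,\alpha_{U,R}^2\leq1/M.
\]

By Markov's inequality, $v(O)$ is a valid answer to a fixed query $O$ except with probability $4/(M\tau^2)$. Let the oracle give this answer whenever it is valid. Fix the learner's randomness and consider the run in which every answer is $v(O)$. Its queries and its hypothesis $h$ do not depend on $F$, and the true run differs from it with probability at most $4q/(M\tau^2)$. If $h$ has error at most $1/4$, then $|\hat h(S_1)|\geq1/2$. By Parseval's identity this has probability at most $4/M$. Thus $2/3\leq4(q+1)/(M\tau^2)$, and the theorem follows.
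\end{proof}

\begin{corollary}
\label{cor:multi}
Consider learning $m$ DNFs with $n$ terms to error $1/4$ from their joint example, in the worst case over known $c$-bounded product distributions. The optimal QSQ cost is polynomial in $n$ if and only if $m=O(\log n)$. For $\log^2n\leq m\leq n$ it is $n^{\Theta(\log m)}$.
\end{corollary}
\begin{proof}
Take $s=n$ in Theorems~\ref{thm:algo} and~\ref{thm:qsq}. If $m=O(\log n)$, the first upper bound is polynomial. If $m/\log n$ is unbounded, so is the base of the lower bound, whose exponent is $\lfloor\log n\rfloor$. For $\log^2n\leq m\leq n$ that base is $m^{\Omega(1)}$, and the second upper bound is $m^{O(\log n)}$.
\end{proof}

As in the classical bound~\cite{BFJ94}, the parities in the proof can be learned outside the statistical model by Gaussian elimination. The lower bound does not rely on this weakness. It persists if each $f_j$ is multiplied by a fixed Boolean function of the unused variables, since the resulting unitary can be absorbed into the queries.

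\subsection{A lower bound for general measurements}

Our last result shows that noiseless DNF labels can imitate random labels against all measurements, for any prescribed number of examples.

\begin{theorem}
\label{thm:general}
Let $\mu=0$, $1\leq t\leq2^{n/20}$ and $m=32n^2t$. There is a distribution over tuples $G=(g_1,\dots,g_m)$ of DNFs with $\poly(n,t)$ terms that has the following property. For every Boolean $g$, the state $\Ex_G\proj{\psi_{(g,G)}}^{\otimes t}$ can be simulated from $t$ classical examples of $g$ in time $\poly(n,t)$, to within trace distance $o(1)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Let $k=\lceil\log_{8/7}(nmt^2)\rceil$. We will fix sequences $I_1,\dots,I_m\in[n]^k$ and put $g_j(x)=R_j(x_{I_j})$, where the $R_j:\cube^k\to\cube$ are independent uniformly random functions. Each $g_j$ is a DNF with at most $2^k=\poly(n,t)$ terms.

To find the sequences, choose them uniformly at random. Call a $t$-tuple $X$ of inputs \emph{spread} if its entries have pairwise Hamming distance at least $n/4$. Call it \emph{good} if, in addition, its entries have distinct projections on every $I_j$. The expected fraction of tuples that are not good is at most $t^2e^{-n/8}+mt^2(3/4)^k=o(1)$.

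Let $X$ be spread and let $x'$ be an input that does not occur in $X$. All entries of $X$ other than the nearest one are at distance at least $n/8$ from $x'$. So $x'_{I_j}$ differs from the projections of all the entries with probability at least $1/n-t(7/8)^k\geq1/(2n)$. By the Chernoff bound this happens for at least $8nt$ indices $j$, except with probability $e^{-2nt}$. There are at most $2^{2nt}$ pairs $(X,x')$. We can therefore fix the sequences so that this holds for all such pairs, and so that a $1-o(1)$ fraction of the tuples are good.

After reordering the registers, the state of $t$ examples is
\[
2^{-nt}\sum_{X,X'}\ket{X,g(X)}\!\bra{X',g(X')}\otimes\bigotimes_{j=1}^mB_j,
\qquad B_j=\Ex\ket{g_j(X)}\!\bra{g_j(X')},
\]
where functions act on tuples entrywise. We compare it with the same expression for a uniformly random function $G^*:\cube^n\to\cube^m$. By gentle measurement, restricting both sums to good $X$ and $X'$ changes them by $o(1)$ in trace norm.

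For good $X$ and $X'$, equality of the projections on $I_j$ defines a partial matching between their entries. Up to permutations of the tensor factors on either side, $B_j$ is a product with a factor $\frac12(\proj{1}+\proj{-1})$ for each matched entry of $X'$, and a factor $\frac12\proj{+}$ for each unmatched entry, where $\ket+=(\ket1+\ket{-1})/\sqrt2$. These factors have trace norms $1$ and $1/2$. If $X'$ is a permutation of $X$, then the matching is that permutation, and the $(X,X')$ terms for $G$ and $G^*$ coincide. Otherwise $X'$ has an entry that does not occur in $X$, and $\norm{\bigotimes_jB_j}_1\leq2^{-8nt}$ for both $G$ and $G^*$. The restricted sums thus differ by at most $2\cdot2^{-nt}\cdot2^{2nt}\cdot2^{-8nt}=o(1)$ in trace norm.

It remains to simulate the examples of $(g,G^*)$. Theorem~\ref{thm:exchange}(i) does so with error $t2^{-m}+2t2^{-n/2}=o(1)$. The simulation does not use the sequences $I_j$.
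\end{proof}

\begin{corollary}
\label{cor:first}
Let $\mu=0$, let $\epsilon$ be constant and let $s_1\leq\poly(n)$. Suppose that a quantum algorithm learns $f_1$ to error $\epsilon$ from $\QEX(F,\mu)$, whenever $f_1$ is an $s_1$-term DNF and $f_2,\dots,f_m$ are $s$-term DNFs. Suppose that it runs in time $\poly(n,m,s)$ and uses $\poly(n,s_1)$ examples, for all $m$ and $s$. Then $s_1$-term DNFs can be learned to error $\epsilon$ from uniform classical examples in quantum polynomial time, with probability $2/3-o(1)$.
\end{corollary}
\begin{proof}
Let $t=\poly(n)$ bound the number of examples, and run the algorithm on the state simulated in Theorem~\ref{thm:general}. The number and the size of the additional DNFs are $\poly(n,t)$, so the total time is polynomial.
\end{proof}

Without the restriction on time, $\poly(n,s_1)$ examples suffice for this task by Occam's razor. Without the other labels, the algorithm of~\cite{KRS18} meets both restrictions.

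\begin{thebibliography}{BMOS05}
\small

\bibitem[AG25]{AG25}
P.~Ananth and E.~Goldin. Less is more: on copy complexity in quantum cryptography. Preprint, 2025.

\bibitem[ACGN23]{ACGN23}
J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and G.~Nannicini. Quantum tomography using state-preparation unitaries. \emph{SODA}, 2023.

\bibitem[ABC+20]{ABC20}
S.~Arunachalam, A.~Belovs, A.~M.~Childs, R.~Kothari, A.~Rosmanis and R.~de Wolf. Quantum coupon collector. \emph{TQC}, 2020.

\bibitem[ADGO25]{ADGO25}
S.~Arunachalam, A.~Dutt, A.~Gheorghiu and M.~de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461, 2025.

\bibitem[AGY20]{AGY20}
S.~Arunachalam, A.~B.~Grilo and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

\bibitem[AHS23]{AHS23}
S.~Arunachalam, V.~Havl\'i\v{c}ek and L.~Schatzki. On the role of entanglement and statistics in learning. \emph{NeurIPS}, 2023.

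\bibitem[BFJ+94]{BFJ94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.

\bibitem[BS19]{BS19}
Z.~Brakerski and O.~Shmueli. (Pseudo) random quantum states with binary phase. \emph{TCC}, 2019.

\bibitem[BF02]{BF02}
N.~H.~Bshouty and V.~Feldman. On using extended statistical queries to avoid membership queries. \emph{J. Mach. Learn. Res.} 2, 2002.

\bibitem[BJ98]{BJ98}
N.~H.~Bshouty and J.~C.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.} 28(3), 1998.

\bibitem[BMOS05]{BMOS05}
N.~H.~Bshouty, E.~Mossel, R.~O'Donnell and R.~A.~Servedio. Learning DNF from random walks. \emph{J. Comput. Syst. Sci.} 71(3), 2005.

\bibitem[CHI+24]{CHI24}
M.~C.~Caro, M.~Hinsche, M.~Ioannou, A.~Nietner and R.~Sweke. Classical verification of quantum learning. \emph{ITCS}, 2024. arXiv:2306.04843.

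\bibitem[Fel12]{Fel12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. \emph{COLT}, 2012. arXiv:1203.0594.

\bibitem[GKZ19]{GKZ19}
A.~B.~Grilo, I.~Kerenidis and T.~Zijlstra. Learning-with-errors problem is easy with quantum samples. \emph{Phys. Rev. A} 99, 032314, 2019.

\bibitem[H{\aa}s86]{Has86}
J.~H\aa stad. Almost optimal lower bounds for small depth circuits. \emph{STOC}, 1986.

\bibitem[JLS18]{JLS18}
Z.~Ji, Y.-K.~Liu and F.~Song. Pseudorandom quantum states. \emph{CRYPTO}, 2018.

\bibitem[KST09]{KST09}
A.~T.~Kalai, A.~Samorodnitsky and S.-H.~Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.

\bibitem[KRS18]{KRS18}
V.~Kanade, A.~Rocchetto and S.~Severini. Learning DNFs under product distributions via $\mu$--biased quantum Fourier sampling. arXiv:1802.05690, 2018.

\bibitem[KM93]{KM93}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.} 22(6), 1993.

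\bibitem[LMN93]{LMN93}
N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40(3), 1993.

\bibitem[MOS04]{MOS04}
E.~Mossel, R.~O'Donnell and R.~A.~Servedio. Learning functions of $k$ relevant variables. \emph{J. Comput. Syst. Sci.} 69(3), 2004.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ver90]{Ver90}
K.~Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.

\bibitem[Ye26]{Ye26}
Z.~Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

\bibitem[Zha19]{Zha19}
M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
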